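# A Rounding Approach to Appointment Scheduling with Integer Durations and Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note concerns the choice of appointment times for jobs served in a fixed order, with bounded integer random durations. Ge, Wan, Wang and Zhang proved that an integer optimal schedule exists when the waiting and idling costs are non-decreasing, continuous and piecewise linear with integer break points. We give a short elementary proof: rounding all appointment times with one common random offset leaves the expected cost unchanged. The proof uses no linear programming and no convexity assumption. For convex costs satisfying the slope condition of Ge et al., the same identity also shortens the proof that polynomially many expected cost evaluations suffice to solve the problem.

**Subject Classifications:** Scheduling; Stochastic Programming; Randomized Rounding; Discrete Convexity

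**Area of Review:** Optimization

## 1 Introduction

We consider the appointment scheduling model of Begen and Queyranne [2011], with the cost functions of Ge et al. [2011]. One processor serves a list of jobs in a prescribed order. Appointment times are chosen before the durations, which are bounded random integers, become known. A job that ends early leaves the processor idle, at an underage cost. A job that ends late keeps its successor waiting, at an overage cost. The aim is to minimize the expected sum of these costs. A typical application is planning a day of surgeries in one operating room.

The basic structural theorem for this model says that nothing is lost by using integer appointment times. Begen and Queyranne [2011] proved it for linear costs. Ge et al. [2011] extended it to non-decreasing, continuous, piecewise linear costs with integer break points, convex or not. We simplify the proof of this theorem and of its algorithmic consequence:

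- Ge et al. [2011, Theorem 1] start from an optimal schedule and record the active linear piece for every job in every scenario. From these data they build a linear program with six families of constraints, and then apply total unimodularity. We replace this construction by one identity: the cost of a schedule is the average cost of its roundings. We also verify that the minimum is attained, which their proof takes as given. Our proof relies on no cited result.

- For convex costs satisfying a slope condition, Ge et al. [2011, Theorem 5] solve the problem with polynomially many expected cost evaluations. They introduce a relaxation, prove it exact, and show that partial minimization preserves its convexity and submodularity. We obtain the required discrete convexity by applying our identity at a midpoint. The final step uses the same standard minimization algorithm as theirs.

Section 2 gives the model and the proof of integrality. Section 3 derives the algorithmic result, and Section 4 contains final remarks.

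We first review the closest earlier work. The only other integrality proof for this model that we know is that of Begen and Queyranne [2011]. It perturbs together the appointment times that share a fractional part, and shows that the cost changes linearly under a sufficiently small perturbation. Our rounding also moves such times together, but it treats all fractional parts at once and needs no step size or case analysis. Discrete convexity in related models is studied by Kaandorp and Koole [2007] and Zacharias and Yunes [2020], and surveyed by Chen and Li [2021]. The work of Ge et al. appeared in journal form as Ge et al. [2014]; our comparisons and theorem numbers refer to the 2011 manuscript.

The rounding technique itself is classical. Bertsimas et al. [1999] use a shared random threshold to prove integrality of polyhedra. Henzinger et al. [1992] round event times at a common threshold to pass from real to integer clocks. The average over thresholds is, on each unit cube, the extension of Lovász [1983], whose relation to discrete convexity is developed in Murota [2003a]. Our contribution is the observation that the scheduling cost coincides with this extension, even for nonconvex costs, and that this can be checked in a few lines.

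## 2 The Model and a Rounding Proof of Integrality

There are $n$ jobs, and job $i$ has duration $p_i(\omega)$ in scenario $\omega$. The durations may be dependent.

**Assumption 1.** There is a positive integer $\bar p$ such that $p_i(\omega)\in\{0,1,\dots,\bar p\}$ for all $i$ and $\omega$.

A schedule is a vector $A=(A_1,\dots,A_{n+1})$, where $A_i$ is the appointment time of job $i$ and $A_{n+1}$ is the planned end of the session. With $\omega$ suppressed, the completion times are

$$C_0(A)=0,\qquad C_i(A)=\max\{C_{i-1}(A),A_i\}+p_i\quad (i=1,\dots,n). \tag{1}$$

Job $i$ has overage and underage cost functions $o_i,u_i:[0,\infty)\to\mathbb R$.

**Assumption 2.** Each $o_i$ and $u_i$ is non-decreasing, vanishes at $0$, and is piecewise linear with integer break points, that is, affine on $[k,k+1]$ for every integer $k\ge0$.

Put $\phi_i(x)=o_i(x)$ for $x\ge0$ and $\phi_i(x)=u_i(-x)$ for $x\le0$. Then $\phi_i$ is affine on $[k,k+1]$ for every $k\in\mathbb Z$. The scheduling problem is

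$$\textbf{(P)}\qquad \min_{A\in\mathbb R^{n+1}}\ g(A):=\mathbb E_\omega\sum_{i=1}^n\phi_i\big(C_i(A)-A_{i+1}\big).$$

By Assumption 1 the expectation is a finite sum. Define the box

$$B=\{A\in\mathbb R^{n+1}:\ 0\le A_{i+1}\le i\bar p\ \text{ for } i=0,\dots,n\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, (P) has an integer optimal solution, which can be chosen in $B$.*

Two comments precede the proof. First, since the solution lies in $B$, the theorem also holds if one requires $A_1=0$ or $A\ge0$.

Second, piecewise linear functions are continuous here, as usual. Ge et al. [2011] write the pieces on half-open intervals, but their linear program uses the closed intervals, and the statement is false if arbitrary jumps are allowed. For example, take $n=1$, $p_1$ uniform on $\{0,1\}$, and $o_1(x)=u_1(x)=\lfloor x\rfloor$. The schedule $(0,\frac12)$ costs $0$, while every integer schedule costs at least $\frac12$.

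**Proof of Theorem 1.** *Rounding.* For $\theta\in[0,1)$ write $x^\theta=\lfloor x+\theta\rfloor$, and round vectors coordinatewise with the same $\theta$. The map $x\mapsto x^\theta$ is non-decreasing, fixes $0$, and commutes with adding an integer. In particular it commutes with both operations in (1), so in every scenario

$$C_i(A^\theta)=C_i(A)^\theta. \tag{2}$$

Also $\int_0^1x^\theta\,d\theta=x$, because $x$ is rounded up on an interval of length $x-\lfloor x\rfloor$.

Fix a job $i$ and a scenario, and put $x=C_i(A)$, $y=A_{i+1}$ and $k=\lfloor x-y\rfloor$. Rounding the inequalities $y+k\le x\le y+k+1$ shows that $x^\theta-y^\theta\in[k,k+1]$ for every $\theta$. Since $\phi_i$ is affine on this interval,

$$\int_0^1\phi_i(x^\theta-y^\theta)\,d\theta=\phi_i\Big(\int_0^1(x^\theta-y^\theta)\,d\theta\Big)=\phi_i(x-y). \tag{3}$$

Summing over jobs, averaging over scenarios and using (2), we get

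$$g(A)=\int_0^1g(A^\theta)\,d\theta. \tag{4}$$

Hence for every schedule $A$, some integer schedule $A^\theta$ costs no more than $A$.

*Attainment.* As $B$ has finitely many integer points, it remains to move any integer schedule to one of them without raising its cost.

Enforce $A_{i+1}\le i\bar p$ for $i=0,\dots,n$ in turn. At step $i$, the earlier bounds and (1) give $C_i\le i\bar p$ in every scenario. If $d=A_{i+1}-i\bar p>0$, subtract $d$ from $A_{i+1},\dots,A_{n+1}$. Then $C_{i+1},\dots,C_n$ also fall by $d$, so the only effect on the cost is a shorter idle time after job $i$ (and there is none if $i=0$). Finally, replace all negative appointment times by $0$. Since every $C_i\ge0$, this changes no completion time and only shortens waits. □

## 3 Discrete Convexity and Polynomial Time Algorithm

In this section we recover the algorithmic theorem of Ge et al. [2011]. Let $\underline o_i$ and $\underline u_i$ be the infima of the slopes of $o_i$ and $u_i$, and let $\bar u_i$ be the supremum of the slopes of $u_i$. The next assumption consists of the standing convexity hypothesis of their Section 3 and their condition (19).

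**Assumption 3.** All $o_i$ and $u_i$ are convex, and $\underline o_i+\underline u_i\ge\bar u_{i+1}$ for $i=1,\dots,n-1$.

**Theorem 2.** *Under Assumptions 1–3, all integer schedules $A,A'\in B$ satisfy*

$$g\Big(\Big\lfloor\frac{A+A'}2\Big\rfloor\Big)+g\Big(\Big\lceil\frac{A+A'}2\Big\rceil\Big)\le g(A)+g(A'). \tag{5}$$

The function $h$ in the proof and its monotonicity come from Ge et al. [2011], who use them to show that their relaxation is exact. We verify what we need directly.

**Proof of Theorem 2.** Let $M=(A+A')/2$. Its coordinates are multiples of $\frac12$, so $M^\theta=\lfloor M\rfloor$ for $\theta<\frac12$ and $M^\theta=\lceil M\rceil$ for $\theta\ge\frac12$. By (4), the left side of (5) equals $2g(M)$.

Fix a scenario. On $B$, the start times satisfy $S_1=0$ and $S_{i+1}=\max\{S_i+p_i,A_{i+1}\}$, so by induction each is a convex function of the schedule. Extend $o_i$ and $u_i$ to $\mathbb R$ by continuing their first linear pieces. The cost in this scenario is $h(S(A),A)$, where

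$$h(s,A)=\sum_{i=1}^n\big[o_i(s_{i+1}-A_{i+1})+u_i(s_{i+1}-s_i-p_i)\big],\qquad s_1=0.$$

The function $h$ is jointly convex. It is also non-decreasing in $s_2,\dots,s_{n+1}$: raising $s_{i+1}$ by $t>0$ changes $h$ by at least $t(\underline o_i+\underline u_i-\bar u_{i+1})\ge0$, where $\bar u_{n+1}:=0$. Therefore

$$2h(S(M),M)\le2h\Big(\frac{S(A)+S(A')}2,\,M\Big)\le h(S(A),A)+h(S(A'),A').$$

Taking expectations gives $2g(M)\le g(A)+g(A')$. □

Inequality (5) is called discrete midpoint convexity. It is equivalent to $L^\natural$-convexity (Fujishige and Murota [2000]; see also Moriguchi et al. [2018, Theorem 2.8]). We can therefore use the steepest descent scaling algorithm, as Begen and Queyranne [2011] and Ge et al. [2011] do.

**Lemma 1.** (Murota [2003a, Section 10.3], Murota [2003b]) *Let $F$ be a real function on the integer points of a given box in $\mathbb R^m$, with integer corners and side lengths at most $K$. Suppose $F$ satisfies (5), in place of $g$, for all pairs of these points. Then a minimizer of $F$ can be found with a number of arithmetic operations and evaluations of $F$ that is polynomial in $m$ and $\log(K+1)$.*

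**Theorem 3.** *Under Assumptions 1–3, an integer optimal solution of (P) can be found with a number of arithmetic operations and evaluations of $g$ that is polynomial in $n$ and $\log(\bar p+1)$.*

**Proof.** By Theorem 1 it suffices to minimize $g$ over the integer points of $B$. By Theorem 2, Lemma 1 applies with $m=n+1$ and $K=n\bar p$. □

## 4 Final Remarks

We have derived the integrality theorem of Ge et al. [2011] from the identity (4), and used the same identity to shorten the proof of their algorithmic theorem for convex costs. We have not revisited their running time for independent durations or their sampling bound.

The identity also gives an explicit rounding procedure under Assumptions 1 and 2 alone. Each coordinate of $A^\theta$ changes at most once as $\theta$ increases. Thus $A^\theta$ takes at most $n+2$ values, each on an interval of positive length, and the best of them is at least as good as $A$. If $A$ is optimal, then (4) forces all of them to be optimal. In particular, rounding an optimal schedule down keeps it optimal.

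Finally, the linearity of the pieces enters the proof of Theorem 1 only in (3). Suppose the costs are non-decreasing, vanish at $0$, and are merely concave on each closed interval $[k,k+1]$. Jensen's inequality then turns (4) into $g(A)\ge\int_0^1g(A^\theta)\,d\theta$, and Theorem 1 still follows. This covers, for example, a fixed charge for any positive wait.
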